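# Synchronize Less to Converge: Heterogeneity Stabilizes Federated GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGAN trains a generator and a discriminator at every agent and averages them from time to time. Existing analyses treat local steps on non-iid data as an error relative to centralized training. We show that they can make FedGAN converge on games where centralized training cycles. Let $\tau_r$ be the sum of the learning rates in round $r$. Consider smooth convex-concave games with arbitrary heterogeneity, whose centralized dynamics do not converge and whose agents share no oscillation mode. When $\tau_r$ decreases to zero, the last iterate of FedGAN is guaranteed to approach the equilibria of the pooled game if and only if $\sum_r\tau_r^2=\infty$. With square-summable learning rates, every fixed synchronization interval fails this condition. We identify which equilibria are selected. At a nondegenerate equilibrium, the best rate over all schedules is $n^{-1/4}$ after $n$ steps. For conditional GANs with smooth neural networks, we show that label skew gives local convergence without regularization, for arbitrarily long rounds away from a discrete set of resonances. In that setting, mean squared error $O(1/n)$ takes $O(\log n)$ rounds.

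## 1 Introduction

Rasouli, Sun and Rajagopal [1] proposed FedGAN for training a generative adversarial network (GAN) on data that cannot be pooled. Each agent runs stochastic gradient descent-ascent (SGDA) on its own data, and an intermediary averages both networks every $K$ steps. They showed that the iterates asymptotically track the ODE of the centralized GAN. Their experiments also worked with thousands of steps between synchronizations. They left open why this is so and how fast FedGAN converges.

Tracking the ODE cannot answer these questions, because the ODE itself need not converge. With a Wasserstein loss it already cycles in two dimensions. Moreover, a tracking argument makes every additional local step look harmful.

Our starting point is that an average of different rotations is a contraction. Suppose two agents rotate about the same equilibrium with frequencies $\omega_1\ne\omega_2$. After time $\tau$, the distance from their midpoint to the equilibrium has been multiplied by $|\cos((\omega_1-\omega_2)\tau/2)|$. This damping has order $\tau^2$, so the ODE does not see it. In a general game, however, the agents have different equilibria and nonlinear dynamics, and their drift also has order $\tau^2$. We prove that in a convex-concave game this drift, averaged over any centralized cycle, never works against the damping.

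We obtain three results.

1. **A sharp threshold (Theorem 1, Corollary 1).** In convex-concave games with no shared oscillation mode, $\sum_r\tau_r^2=\infty$ decides whether FedGAN escapes the centralized cycles. We assume no strong convexity, common equilibrium, bound on heterogeneity or bound on the iterates.
2. **The exact rate (Theorem 2).** At a nondegenerate equilibrium, $O(\sqrt n)$ rounds give error $n^{-1/4}$. On a bilinear example, no schedule does better.
3. **Robustness to long rounds (Theorems 3 and 4).** Label-skewed conditional GANs converge locally. Their rate per round is bounded uniformly over all round lengths away from resonance. This includes the Wasserstein and hinge losses, for which synchronizing at every step is linearly unstable.

The first two results are global and need convexity. The third is local and allows nonconvex networks.

Section 2 reviews earlier work. Section 3 gives the model and the convergence analysis, and Section 4 applies it to GANs. Section 5 lists open problems. The remaining proofs are in the appendices.

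## 2 Literature Review

Our results draw on work on GAN convergence, distributed GANs and federated minimax learning.

**GAN convergence.** Gradient training of GANs is locally stable given discriminator curvature or a regularizer, and can fail otherwise [2, 3]. We follow these papers in allowing a manifold of equilibria. Partial curvature suffices under a general-position condition on eigenvectors [4], which resembles our (A5). Many stochastic methods inherit the limit sets of the ODE [5].

Known remedies change the update. Double-stepsize extragradient [6] converges almost surely on monotone games. Its mean squared error is $O(n^{-1/3})$ under an error bound and $O(n^{-1})$ on affine games. Its requirement that the products of the two step sizes be non-summable is analogous to our threshold. Negative step sizes are another remedy [7].

The closest mechanism is Lookahead, which averages an iterate with an earlier one and converges on monotone games [8, 9, 10]. It is a one-worker relative of federated averaging [9]. In our model it is the special case of two agents, one of which has the zero field. The agents then have a common equilibrium, and there is no drift to control.

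**Distributed GANs.** The architectures in [11, 12] keep a central generator. FedGAN [1] averages both networks. Experiments in [13] found that strong label skew can lower the sample quality of federated conditional GANs. Our results concern stability and make no claim about sample quality.

**Federated minimax learning.** FedGAN is also known as Local SGDA. Its analyses [14, 15] rely on curvature, separated time scales or guarantees for an averaged or selected iterate, and they bound local drift as an error. With constant steps its fixed points are biased [16]. Other methods add drift corrections [16, 17] or extragradient steps [18]. If all agents have the same affine field, their mean follows the centralized recursion exactly [19], so the effect studied here is absent. We know of no earlier last-iterate convergence theorem for unmodified Local SGDA on heterogeneous games that are merely convex-concave.

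Second-order effects of local steps are known in minimization [20, 21]. Damping by a spread of frequencies is known in physics as amplitude death [22]. Our proofs use classical ideas on contraction semigroups [23, 24] and perturbed Lyapunov functions [25].

## 3 FedGAN with Sparse Synchronization

### 3.1 Model and Algorithm

There are $B$ agents with weights $p_i>0$ summing to one. The vector $z=(w,\theta)\in\mathbb R^d$ holds the discriminator and generator parameters. Agent $i$ has a field $F_i$. For a zero-sum objective $V_i$, this is $F_i=(-\nabla_wV_i,\nabla_\theta V_i)$. The pooled field is $F=\sum_ip_iF_i$, and the centralized ODE is $\dot z=-F(z)$.

A *schedule* consists of deterministic learning rates $a(n)>0$ and synchronization times $0=n_0<n_1<\cdots$. All agents start at a point $\bar z_0$ and update
$$z^i_{n+1}=z^i_n-a(n)\big(F_i(z^i_n)+M^i_{n+1}\big),\tag{1}$$
where $M^i_{n+1}$ is gradient noise. At time $n_r$, all local iterates are replaced by their weighted average $\bar z_r$. This is the equal time-scale algorithm of [1], with the interval $K_r=n_{r+1}-n_r$ allowed to vary. Define
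$$\tau_r=\sum_{n_r\le n<n_{r+1}}a(n),\qquad t_r=\sum_{k<r}\tau_k .$$
We call $\tau_r$ the *length* of round $r$.

Let $S_i(t)$ and $S(t)$ be the flows of $-F_i$ and $-F$. A round without noise or discretization error is the map
$$T_\tau=\sum_ip_iS_i(\tau).$$
We write $|\cdot|$ for the Euclidean norm, $\mathrm j=\sqrt{-1}$, and $C$ for constants that may change from line to line.

### 3.2 Communication and Computation Complexity

Each step costs an agent one stochastic gradient. In each round the agent sends and receives $d$ numbers. The table compares the schedules analyzed below.

| Schedule | Rounds in $n$ steps | Outcome |
|---|---|---|
| Fixed $K$, $\sum a(n)^2<\infty$ | $n/K$ | Inherits centralized cycles (Theorem 1) |
| $K_r=r$, $\tau_r\propto r^{-1/2}$ | $O(\sqrt n)$ | Error $n^{-1/4}$, globally (Theorem 2) |
| $K_r$ geometric, $\tau_r$ constant | $O(\log n)$ | Error $n^{-1/2}$, near a common equilibrium (Theorem 3) |

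### 3.3 Convergence Analysis

We use the following assumptions.

- **(A1)** Each $F_i$ is $C^1$, $L$-Lipschitz and monotone: $\langle F_i(z)-F_i(y),z-y\rangle\ge0$.
- **(A2)** $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
- **(A3)** For the history $\mathcal F_n$, we have $\mathbb E[M^i_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[|M^i_{n+1}|^2\mid\mathcal F_n]\le\sigma^2(1+|z_n^i|^2)$.
- **(A4)** The set $Z=\{z:F(z)=0\}$ is nonempty and bounded.
- **(A5)** At some $z^*\in Z$, the Jacobians $A_i=DF_i(z^*)$ have no *shared mode*. That is, there are no $x\in\mathbb C^d\setminus\{0\}$ and real $\omega\ne0$ with $A_ix=\mathrm j\omega x$ for all $i$.

Put $A=\sum_ip_iA_i$. Monotonicity holds when each $V_i$ is concave in $w$ and convex in $\theta$, and $Z$ is then the set of Nash equilibria of the pooled game. Under (A1), the maps $S_i(t)$, $S(t)$ and $T_\tau$ are nonexpansive. Assumption (A5) holds as soon as two agents have no nonzero imaginary eigenvalue in common. Section 4 shows how label skew or unequal learning rates provide it.

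**Short rounds.** The first lemma says that wherever the pooled game does not dissipate, every local game is linear.

**Lemma 1.** Assume (A1). Let $e=y'-y$ and suppose $\langle F(y')-F(y),e\rangle=0$. Then each $F_i$ is affine on the segment $[y,y']$, and
$$F_i(y')=F_i(y)+DF_i(y)e,\qquad DF_i(y)^\top e=-DF_i(y)e .$$

In particular, $Z$ is convex and each $F_i$ is affine on $Z$. Define the equilibria at which the agents disagree least:
$$Z^\circ=\operatorname*{argmin}_{z\in Z}H(z),\qquad H(z)=\sum_ip_i|F_i(z)|^2 .$$
Under (A4), $Z^\circ$ is nonempty, compact and convex. By strict convexity of $|\cdot|^2$, each $F_i$ has a constant value $b_i$ on $Z^\circ$, and $\sum_ip_ib_i=0$. Let $z^\circ$ be the projection of $z$ onto $Z^\circ$, and set
$$\Phi(z)=|z-z^\circ|^2,\qquad c(y)=\sum_ip_iDF_i(y)b_i,$$
$$v(z)=\sum_ip_i|F_i(z)-F(z)-b_i|^2,\qquad \Gamma(z)=v(z)-\langle c(z^\circ),z-z^\circ\rangle .$$
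The term $v$ is the damping from averaging, and the term with $c$ is the drift.

**Lemma 2.** Under (A1) and (A4), uniformly on bounded sets as $\tau\to0$,
$$\Phi(T_\tau z)\le\Phi(z)-\tau^2\Gamma(z)+o(\tau^2).$$

The continuous function $\Gamma$ can be negative, but its averages over the centralized dynamics cannot.

**Lemma 3.** Assume (A1) and (A4). Let $\mu$ be a compactly supported probability measure invariant under $S$. Then $\int\Gamma\,d\mu\ge0$. Under (A5), equality implies that $\mu$ is supported in $Z^\circ$.

These lemmas lead to the main result.

**Theorem 1.** Assume (A1)–(A4).

(a) Suppose that (A5) holds, $\tau_r\to0$, $\sum_r|\tau_{r+1}-\tau_r|<\infty$ and $\sum_r\tau_r^2=\infty$. Then, from every initial point,
$$\max_i\operatorname{dist}(z^i_n,Z^\circ)\to0\quad\text{almost surely.}$$

(b) Suppose that $\sum_r\tau_r^2\le1$. Then, for all $\varepsilon>0$ and with $C$ independent of the schedule,
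$$\mathbb P\Big(\sup_{r\ge0}|\bar z_r-S(t_r)\bar z_0|\ge\varepsilon\Big)\le\frac{C}{\varepsilon^2}\sum_r\tau_r^2 .$$

**Corollary 1.** Assume (A1)–(A5), and let $\tau_r\to0$ with bounded variation. Suppose that the centralized ODE has a trajectory that does not converge. Then FedGAN approaches $Z$ almost surely, from every starting point and every starting round, if and only if
$$\sum_r\tau_r^2=\infty .$$

For fixed $K$, we have $\sum_r\tau_r^2\le K\sum_na(n)^2<\infty$. The equal time-scale regime of [1] therefore always lies on the non-convergent side of this threshold.

**Remark 1.** Any nonincreasing learning rates satisfying (A2) admit synchronization times that meet the conditions of Theorem 1(a). Proceed in stages $k=1,2,\dots$. In stage $k$, end each round as soon as its length reaches $1/k$. Stay in that stage for at least $k^2$ rounds, and until the remaining sum of $a(n)^2$ is at most $2^{-k}$. A round overshoots $1/k$ by at most its last step, which is at most $k$ times its sum of squared steps. The overshoots are thus summable, and all three conditions on $\tau_r$ follow.

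**Remark 2.** For affine fields, (A5) is necessary. By monotonicity, a shared mode satisfies $A_i^\top x=-A_ix$, so its conjugate transpose satisfies $x^{\mathsf H}A_i=\mathrm j\omega x^{\mathsf H}$. For two runs with exact gradients, each step multiplies $x^{\mathsf H}(z_n^i-\tilde z_n^i)$ by $1-\mathrm j\omega a(n)$, whose modulus exceeds one. Since $x^{\mathsf H}z$ is constant on $Z$, runs that differ initially in this coordinate cannot both approach $Z$.

**Rate of convergence.** Longer rounds give more damping and also more bias. The next theorem finds the best balance.

**Theorem 2.**

(a) Assume (A1) and (A3)–(A5). Suppose that $A$ is invertible and that the $DF_i$ are Lipschitz near $z^*$. For $r\ge1$, let round $r$ have $r$ equal steps and length $\tau_r=\kappa r^{-1/2}$. If $\kappa$ is large enough, then $n_r^{1/4}|\bar z_r-z^*|$ is bounded in probability, from every initial point.

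(b) There are $\varepsilon_0>0$ and a two-agent bilinear game with Gaussian noise, satisfying the assumptions of (a), such that every schedule and initial point give
$$\limsup_{r\to\infty}\,n_r^{1/4}\big(\mathbb E|\bar z_r-z^*|^2\big)^{1/2}\ge\varepsilon_0 .$$
Moreover, $n_r^{1/4}|\bar z_r-z^*|$ does not tend to zero in probability.

**Long rounds.** At a common equilibrium there is no bias, so the rounds need not shrink. We now replace (A1) and (A4) by local assumptions, which allow nonconvex games.

- **(B1)** Each $F_i$ is $C^1$ near $z^*$, and $A_i+A_i^\top\succeq0$ at the single point $z^*$.
- **(B2)** All $F_i$ vanish on a $C^1$ manifold $\mathcal M$ through $z^*$ whose tangent space at $z^*$ is $E=\bigcap_i\ker A_i$.

Let $\Lambda$ consist of $0$ and the imaginary eigenvalues of $A_1,\dots,A_B$. The *resonances* form the discrete set
$$\mathcal R=\{0\}\cup\{\tau>0:\ e^{\tau\lambda}=e^{\tau\lambda'}\text{ for some distinct }\lambda,\lambda'\in\Lambda\}.$$
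They correspond to the times at which the two agents of the introduction return to the same phase.

**Theorem 3.** Assume (B1), (B2), (A5) at $z^*$, and (A3) near $z^*$. For each $\delta>0$ there is $\rho\in(0,1)$ with the following property. For every $\tau>0$ with $\operatorname{dist}(\tau,\mathcal R)\ge\delta$, there are $C$ and $K_*$ such that the conclusion below holds whenever each round $r$ has $K_r\ge K_*$ steps of size $\tau/K_r$.

Put $\Delta=|\bar z_0-z^*|+\sum_r\sigma K_r^{-1/2}$. On an event $\Omega$ of probability at least $1-C\Delta$, the iterates converge to a point of $\mathcal M$, and
$$\big(\mathbb E[\operatorname{dist}(\bar z_r,\mathcal M)^2\mathbf 1_\Omega]\big)^{1/2}\le C\Big(\rho^r|\bar z_0-z^*|+\sigma\sum_{k<r}\rho^{r-1-k}K_k^{-1/2}\Big).\tag{2}$$

With exact gradients and constant $K_r$, this is local linear convergence. With noise, take $K_r=\lceil K\gamma^r\rceil$, where $1<\gamma<\rho^{-2}$ and $K$ is large. Then (2) gives mean squared error $O(1/n_r)$ on $\Omega$ after $r=O(\log n_r)$ rounds.

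The factor $\rho$ does not deteriorate as $\tau\to\infty$. In this sense FedGAN is robust to reduced communication. The constants $C$ and $K_*$, and hence the guaranteed basin, may depend on $\tau$.

## 4 Applications to GANs

### 4.1 Conditional GANs with Label Skew

The image and time series experiments in [1] use conditional GANs and split the data by class or category. We now show that such a split supplies the assumptions of Theorem 3.

There are finitely many labels $\ell$, with data distributions $P_\ell$. Agent $i$ draws the labels of both real and generated samples with frequencies $\pi_i(\ell)$. The generator is $G_\theta(\zeta,\ell)$, where $\zeta$ is latent noise. The discriminator has a trainable feature network $\phi_\alpha$ and one linear head $u_\ell$ per label, as in the class-dependent part of a projection discriminator [26]. With $w=(u,\alpha)$, the objective is
$$V_i=\sum_\ell\pi_i(\ell)\Big[\mathbb E_{x\sim P_\ell}f\big(\langle u_\ell,\phi_\alpha(x)\rangle\big)+\mathbb E_\zeta f\big(-\langle u_\ell,\phi_\alpha(G_\theta(\zeta,\ell))\rangle\big)\Big].$$
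We assume that the networks are $C^2$ and that the data and latent distributions have compact support. The function $f$ is $C^2$ near $0$, with $f'(0)\ne0$ and $f''(0)\le0$. This covers the logistic, Wasserstein and hinge losses.

**Theorem 4.** Let $z^*=(0,\alpha^*,\theta^*)$ and suppose that:

1. $G_{\theta^*}(\zeta,\ell)$ has law $P_\ell$ for every $\ell$;
2. the map $\theta\mapsto\big(\mathbb E_\zeta\phi_{\alpha^*}(G_\theta(\zeta,\ell))\big)_\ell$ has surjective derivative at $\theta^*$;
3. no label has the same frequency at all agents.

Then (B1), (B2) and (A5) hold, so Theorem 3 applies. If $f''(0)=0$, then with $K=1$ the point $z^*$ is linearly unstable for every constant learning rate.

*Proof.* Define
$$m_\ell(\alpha,\theta)=\mathbb E_{P_\ell}\phi_\alpha-\mathbb E_\zeta\phi_\alpha(G_\theta(\zeta,\ell)).$$
On $\{u=0\}$, the function $V_i$ is constant and $\nabla_{u_\ell}V_i=\pi_i(\ell)f'(0)m_\ell$. Hence all $F_i$ vanish on $\mathcal M=\{u=0,\ m=0\}$.

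Condition 1 gives $m(\alpha,\theta^*)=0$ for all $\alpha$, so $\partial_\alpha m=0$ at $z^*$. At $z^*$, put
$$J_\ell=f'(0)\,\partial_\theta m_\ell,\qquad C_\ell=-2f''(0)\,\mathbb E_{P_\ell}[\phi_{\alpha^*}\phi_{\alpha^*}^\top]\succeq0 .$$
On a tangent vector $(u,\alpha,\theta)$, the Jacobian acts by
$$A_i(u,\alpha,\theta)=\Big(\big(\pi_i(\ell)(C_\ell u_\ell-J_\ell\theta)\big)_\ell,\ \ 0,\ \ \sum_\ell\pi_i(\ell)J_\ell^\top u_\ell\Big).\tag{3}$$
Its quadratic form is $\sum_\ell\pi_i(\ell)u_\ell^\top C_\ell u_\ell\ge0$, which proves (B1).

By condition 2, the stacked matrix $J=(J_\ell)_\ell$ is surjective. So $\mathcal M$ is a manifold near $z^*$, with tangent space $\{u=0,\ J\theta=0\}\subseteq E$. Conversely, take a vector in $E$. The pooled frequencies $\pi(\ell)=\sum_ip_i\pi_i(\ell)$ are positive by condition 3. The last block of (3) gives $\sum_\ell\pi(\ell)J_\ell^\top u_\ell=0$, so $u=0$. The first block then gives $J\theta=0$. This proves (B2).

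Now suppose that $A_i(u,\alpha,\theta)=\lambda(u,\alpha,\theta)$ for all $i$, with $\lambda\ne0$. Then
$$\lambda u_\ell=\pi_i(\ell)(C_\ell u_\ell-J_\ell\theta)$$
holds for two different values of $\pi_i(\ell)$, which forces $u_\ell=0$. The other two blocks give $\alpha=0$ and $\theta=0$. This proves (A5).

Finally, if $f''(0)=0$, then $A$ is nonzero and skew-symmetric. So $I-aA$ has an eigenvalue of modulus greater than one for every $a>0$. ∎

Any non-iid split among $B\ge2$ agents satisfies condition 3 if the agent's index is used as the label. The pooled distribution is then the mixture of the conditional distributions.

### 4.2 Unconditional GANs

In an unconditional GAN, the agents have the same generator gradient. The differences $V_i-V_k$ then depend only on $w$, so $A_i-A$ is symmetric. Under (A1), an eigenvector of $A$ with imaginary eigenvalue is annihilated by every $A_i+A_i^\top$, and hence by every $A_i-A$. Thus (A5) fails whenever $A$ has a nonzero imaginary eigenvalue. Unequal learning rates restore it.

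**Corollary 2.** Assume $B\ge2$, (A1)–(A4), and a schedule as in Theorem 1(a). Let agent $i$ use learning rates $\lambda_ia(n)$, with $\lambda_i>0$, and averaging weight proportional to $p_i/\lambda_i$. For all but finitely many values of $\lambda_1/\lambda_2$, the iterates approach $Z$ almost surely.

*Proof.* The new fields are $\lambda_iF_i$, and their weighted average is a positive multiple of $F$. A shared mode would make $\lambda_1/\lambda_2$ a ratio of nonzero eigenvalues of $A_2$ and $A_1$. For all other ratios, apply Theorem 1(a). ∎

Corollary 2 places no condition on how the data are split, and it includes identical agents.

## 5 Conclusions and Future Directions

Averaging agents that have followed different dynamics damps the oscillations of adversarial training. In convex-concave games without a shared mode, this damping removes the centralized cycles exactly when the squared round lengths are not summable. In conditional GANs, label skew provides local stability that centralized Wasserstein training lacks.

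Our theorems concern plain stochastic gradients with equal time scales. The experiments in [1] use Adam and other discriminator heads, so Theorem 4 offers a mechanism for their robustness without covering those runs. Adaptive optimizers, partial participation, and the size of the basin for very long rounds remain open.

## Appendix A: Proof of the Threshold

We use Minty's observation: if $\Psi$ is continuous and $\langle\Psi(x)-q,x-y\rangle\ge0$ for all $x$, then $\Psi(y)=q$. To see this, take $x=y\pm se$ and let $s\downarrow0$.

We also use the following inequality. For $x_i=S_i(\tau)z-S_i(\tau)y$ and $x'=\sum_ip_ix_i=T_\tau z-T_\tau y$, nonexpansiveness gives
$$|x'|^2=\sum_ip_i|x_i|^2-\sum_ip_i|x_i-x'|^2\le|z-y|^2-\sum_ip_i|x_i-x'|^2.\tag{4}$$

**Proof of Lemma 1.** The numbers $\langle F_i(y')-F_i(y),e\rangle$ are nonnegative and have weighted sum zero, so each is zero. For $\lambda\in[0,1]$, put $q=(1-\lambda)F_i(y)+\lambda F_i(y')$. For every $x$,
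$$\begin{aligned}0&\le(1-\lambda)\langle F_i(x)-F_i(y),x-y\rangle+\lambda\langle F_i(x)-F_i(y'),x-y'\rangle\\&=\langle F_i(x)-q,x-y-\lambda e\rangle+\lambda(1-\lambda)\langle F_i(y')-F_i(y),e\rangle .\end{aligned}$$
The last term vanishes, so $F_i(y+\lambda e)=q$. Differentiating at $\lambda=0$ gives the first formula.

It follows that $\langle DF_i(y)e,e\rangle=0$. The positive semidefinite matrix $DF_i(y)+DF_i(y)^\top$ therefore annihilates $e$, which is the second formula. ∎

**Proof of Lemma 2.** Let $y=z^\circ$. Taylor expansion, uniform on the compact set $Z^\circ$, gives
$$S_i(\tau)y=y-\tau b_i+\tfrac{\tau^2}2DF_i(y)b_i+o(\tau^2),\qquad T_\tau y=y+\tfrac{\tau^2}2c(y)+o(\tau^2).\tag{5}$$
In (4), we have $x'=z-y+O(\tau)$ and $x_i-x'=-\tau(F_i(z)-F(z)-b_i)+O(\tau^2)$. Hence
$$\Phi(T_\tau z)\le|x'+(T_\tau y-y)|^2\le|z-y|^2-\tau^2v(z)+\tau^2\langle c(y),z-y\rangle+o(\tau^2).\qquad∎$$

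**Proof of Lemma 3.** *The drift at equilibria.* For $y\in Z^\circ$, $y'\in Z$ and $e=y'-y$, Lemma 1 and the minimality of $H(y)$ give
$$\langle c(y),e\rangle=-\sum_ip_i\langle b_i,DF_i(y)e\rangle=-\frac12\frac{d}{d\lambda}H(y+\lambda e)\Big|_{\lambda=0}\le0.\tag{6}$$

*Time averages.* Let $m_\Theta(z)=\Theta^{-1}\int_0^\Theta S(t)z\,dt$. These averages are bounded, uniformly in $\Theta$ and in $z\in\operatorname{supp}\mu$. For any $x$, monotonicity gives
$$\tfrac12\tfrac d{dt}|S(t)z-x|^2\le\langle F(x),x-S(t)z\rangle .$$
Integrating yields $\langle F(x),x-m_\Theta(z)\rangle\ge-|z-x|^2/(2\Theta)$. By Minty's observation, every limit point of $m_\Theta(z)$ as $\Theta\to\infty$ lies in $Z$.

*The inequality.* For $y\in Z$, the function $|S(t)z-y|^2$ is nonincreasing in $t$, while its $\mu$-integral is constant. By continuity, it is constant in $t$ for every $z\in\operatorname{supp}\mu$. For such $z$ we therefore have
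$$(S(t)z)^\circ=z^\circ,\qquad\langle F(S(t)z),S(t)z-y\rangle=0.\tag{7}$$
Invariance and (7) give
$$\int\langle c(z^\circ),z-z^\circ\rangle\,d\mu=\int\langle c(z^\circ),m_\Theta(z)-z^\circ\rangle\,d\mu .$$
Let $\Theta\to\infty$. By (6) and the reverse Fatou lemma, this integral is at most zero. Thus $\int\Gamma\,d\mu\ge\int v\,d\mu\ge0$.

*Equality.* If $\int\Gamma\,d\mu=0$, then $v=0$ on the support, which is forward invariant. Take $z$ in the support and put $x(t)=S(t)z-z^*$. By (7) and Lemma 1,
$$F_i(S(t)z)=F_i(z^*)+A_ix(t),\qquad A^\top x(t)=-Ax(t).$$
So $\dot x=-Ax$, the space $U=\operatorname{span}\{x(t):t\ge0\}$ is $A$-invariant, and $A$ is skew-symmetric on $U$.

Since $v=0$ along the orbit, $(A_i-A)x(t)$ is constant. Differentiating shows that $A_i=A$ on $AU$. If $AU\ne\{0\}$, its complexification contains an eigenvector of $A$ with nonzero imaginary eigenvalue, and this is a shared mode. Hence $AU=\{0\}$ and $F(z)=0$. Now $v(z)=0$ gives $F_i(z)=b_i$ for all $i$, so $z\in Z^\circ$. ∎

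**Lemma 4.** Under the hypotheses of Theorem 1(a), every sequence $y_{r+1}=T_{\tau_r}y_r$, started at any point in any round, satisfies $\Phi(y_r)\to0$.

*Proof.* Fix $\varepsilon>0$ and $R\ge2\varepsilon$. The set $N=\{\Phi\le R^2\}$ is compact and forward invariant under $S$. Put $\Gamma_\varepsilon=\Gamma+(\varepsilon^2-\Phi)_+$. By Lemma 3, $\int\Gamma_\varepsilon\,d\mu>0$ for every invariant probability measure on $N$. Consequently there are $\Theta,\delta>0$ such that
$$\frac1\Theta\int_0^\Theta\Gamma_\varepsilon(S(t)z)\,dt\ge4\delta\qquad\text{for all }z\in N.$$
Indeed, otherwise there would be arbitrarily long orbit segments with nonpositive average. A weak limit of their occupation measures would be invariant and would have $\int\Gamma_\varepsilon\,d\mu\le0$.

Choose a bounded Lipschitz function $g$ on $\mathbb R^d$ with $|g-\Gamma_\varepsilon|\le\delta$ on $N$. Define the bounded Lipschitz function
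$$\psi(z)=-\int_0^\Theta(1-t/\Theta)\,g(S(t)z)\,dt .$$
Integration by parts shows that the derivative of $\psi$ along $S$ is
$$g(z)-\frac1\Theta\int_0^\Theta g(S(t)z)\,dt .$$
This is a Lipschitz function, and it is at most $\Gamma(z)-2\delta$ on $N'=\{\varepsilon^2\le\Phi\le R^2\}$. Since $T_\tau z=S(\tau)z+O(\tau^2)$, on $N'$ we get
$$\psi(T_\tau z)-\psi(z)\le\tau(\Gamma(z)-2\delta)+O(\tau^2).$$
Together with Lemma 2, this gives, for all small $\tau$ and all $z\in N'$,
$$\Phi(T_\tau z)+\tau\psi(T_\tau z)\le\Phi(z)+\tau\psi(z)-\delta\tau^2 .$$
If $r$ is large and $y_r,\dots,y_{k-1}\in N'$, summation yields
$$\Phi(y_k)\le\Phi(y_r)-\delta\sum_{l=r}^{k-1}\tau_l^2+\eta_r,\tag{8}$$
where
$$\eta_r=\|\psi\|_\infty\Big(2\sup_{l\ge r}\tau_l+\sum_{l\ge r}|\tau_{l+1}-\tau_l|\Big)\downarrow0 .$$

By (5) and nonexpansiveness, round $r$ increases $\sqrt\Phi$ by at most $C\tau_r^2$. Apply (8) after each exit from $\{\Phi<\varepsilon^2\}$. It follows that a sequence with $\Phi(y_r)<\varepsilon^2$ at a sufficiently late round has $\Phi(y_k)\le4\varepsilon^2$ for all $k\ge r$.

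In particular, a sequence started in $Z^\circ$ at a late round is bounded. The maps $T_{\tau_r}$ are nonexpansive, so every sequence is bounded. Given any sequence and any $\varepsilon$, choose $R\ge2\varepsilon$ so that the sequence stays in $N$. By (8) and $\sum_r\tau_r^2=\infty$, it cannot remain in $N'$ forever. It therefore visits $\{\Phi<\varepsilon^2\}$ at arbitrarily late rounds, and $\limsup_r\Phi(y_r)\le4\varepsilon^2$. ∎

The *noiseless run from round $k$* starts at $\bar z_k$. It uses $y^i_{n+1}=S_i(a(n))y^i_n$ in place of (1) and averages at the same times as FedGAN.

**Lemma 5.** Assume (A1)–(A3), and suppose that $Y=\sup_{i,n}|y_n^i|$ is finite for this run. Let $U_n=\sum_ip_i|z_n^i-y_n^i|^2$. Then
$$\mathbb P\Big(\sup_{n\ge n_k}U_n\ge\varepsilon^2\,\Big|\,\mathcal F_{n_k}\Big)\le\frac{C(1+Y^2)}{\varepsilon^2}\sum_{n\ge n_k}a(n)^2 .$$
The constant depends only on the fields, on $\sigma$, and on an upper bound for $\sum_na(n)^2$.

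*Proof.* The Euler error is $|z-aF_i(z)-S_i(a)z|\le Ca^2(1+|z|)$. Since $S_i(a)$ is nonexpansive,
$$|z-aF_i(z)-S_i(a)y|\le|z-y|+Ca^2(1+|z|).$$
Square this, and use (A3) and $|z_n^i|\le|z_n^i-y_n^i|+Y$. Averaging cannot increase $U_n$, by Jensen's inequality. With $Y'=1+Y^2$, which is $\mathcal F_{n_k}$-measurable, we obtain
$$\mathbb E[U_{n+1}+Y'\mid\mathcal F_n]\le(1+Ca(n)^2)(U_n+Y').$$
Thus $(U_n+Y')\prod_{m\ge n}(1+Ca(m)^2)-Y'$ is a nonnegative supermartingale that dominates $U_n$. As $U_{n_k}=0$, its initial value is at most $CY'\sum_{n\ge n_k}a(n)^2$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

**Proof of Theorem 1.** (a) By Lemma 4 and $\tau_r\to0$, every noiseless run approaches $Z^\circ$, including its local iterates. Lemma 5 with $k=0$ and $\varepsilon\to\infty$ shows that $\sup_r|\bar z_r|<\infty$ almost surely.

By nonexpansiveness and comparison with the run from round $0$, the run from round $k$ has $Y\le C(1+|\bar z_k|)$, uniformly in $k$. Consider the event
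$$\Big\{\limsup_n\sum_ip_i\Phi(z_n^i)>\varepsilon^2\Big\}.$$
By Lemma 5, its conditional probability given $\mathcal F_{n_k}$ is at most $C\varepsilon^{-2}(1+|\bar z_k|^2)\sum_{n\ge n_k}a(n)^2$. This tends to zero almost surely. By bounded convergence of the conditional probabilities, the event has probability zero for every $\varepsilon>0$.

(b) Put $\Sigma=\sum_r\tau_r^2\le1$. The orbit $\gamma(t)=S(t)\bar z_0$ is bounded, and $|T_\tau z-S(\tau)z|\le C\tau^2$ on it for $\tau\le1$. The averages $y_r$ of the noiseless run from round $0$ therefore satisfy
$$|y_{r+1}-\gamma(t_{r+1})|\le|y_r-\gamma(t_r)|+C\tau_r^2 .$$
So $\sup_r|y_r-\gamma(t_r)|\le C\Sigma$. If $C\Sigma<\varepsilon/2$, apply Lemma 5 with $\varepsilon/2$ and use $\sum_na(n)^2\le\Sigma$. Otherwise $\Sigma/\varepsilon^2\ge\Sigma^2/\varepsilon^2\ge1/(4C^2)$, and the claim is trivial after enlarging its constant. ∎

**Proof of Corollary 1.** Sufficiency is Theorem 1(a). For necessity, let $\gamma$ be a non-convergent trajectory of the ODE. Its distance to each point of $Z$ is nonincreasing, so it has no limit point in $Z$. Hence $\operatorname{dist}(\gamma(t),Z)\ge2\varepsilon$ for some $\varepsilon>0$ and all $t$.

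If $\sum_r\tau_r^2<\infty$, start FedGAN at $\gamma(0)$ in round $k$. By Theorem 1(b), all later averages stay at distance at least $\varepsilon$ from $Z$, with probability tending to one as $k\to\infty$. ∎

## Appendix B: Proof of Theorem 2

We first record a standard estimate for one round. It does not need monotonicity.

**Lemma 6.** Let the $F_i$ be $L$-Lipschitz and assume (A3). Consider a round of $K$ steps of size $a=\tau/K$, started at $z$, with $\tau$ and $z$ in bounded sets. Let $\Xi=\max_{i,k\le K}|z_k^i-S_i(ka)z|$, measured before averaging. Conditionally on the past,
$$(\mathbb E\,\Xi^2)^{1/2}\le C\Big(\frac{\sigma\tau}{\sqrt K}+\frac{\tau^2}K\max_i|F_i(z)|\Big).$$

*Proof.* Each step multiplies $\mathbb E(1+|z^i_k|^2)$ by at most $1+Ca$, so these moments are bounded. By Doob's inequality, $\max_k|a\sum_{l\le k}M_l^i|$ has $L^2$ norm at most $C\sigma\tau/\sqrt K$. Since $|F_i(S_i(t)z)|\le e^{Lt}|F_i(z)|$, the Euler errors along the flow sum to at most $C\tau a|F_i(z)|$. The discrete Gronwall inequality bounds the deviation of agent $i$ by $e^{L\tau}$ times the sum of these two terms. ∎

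**Proof of (a).** Take $z^*=0$. The set $Z$ is convex and $A$ is invertible, so $Z=\{0\}$. By Theorem 1(a), $\bar z_r\to0$ almost surely. Define
$$P=A+A^\top+\sum_ip_i(A_i-A)^\top(A_i-A)\succeq0,\qquad P_t=e^{-tA^\top}Pe^{-tA},$$
$$W=\int_0^1P_t\,dt,\qquad Q=I-\int_0^1(1-t)P_t\,dt .$$
The kernel of $W$ is $A$-invariant and lies in $\ker P$. A complex eigenvector $x$ of $A$ in this kernel would satisfy $A_ix=Ax$ and $(A+A^\top)x=0$. As $A$ is invertible, it would be a shared mode. Thus $W\succeq4\delta I$ for some $\delta>0$. Integration by parts gives
$$A^\top Q+QA+\sum_ip_i(A_i-A)^\top(A_i-A)=W.\tag{9}$$

Put $y_r=\frac12\tau_rA^{-1}c(0)$. Taylor expansion gives
$$T_{\tau_r}y_r=y_r-\tau_rAy_r+\tfrac12\tau_r^2c(0)+O(\tau_r^3)=y_r+O(\tau_r^3).$$
For small $x$ and $\tau=\tau_r$, we also have
$$S_i(\tau)(y_r+x)-S_i(\tau)y_r=x-\tau A_ix+O\big(\tau(\tau+|x|)|x|\big).$$
Let $x'$ be the weighted average of these vectors, and let $\mathcal L_r(x)=|x|^2+\tau_r\langle x,Qx\rangle$. This form is positive definite for large $r$. By (4) and (9),
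$$\mathcal L_r(x')\le\mathcal L_r(x)-\tau_r^2\langle x,Wx\rangle+O\big(\tau_r^2(\tau_r+|x|)|x|^2\big).$$
Since $\tau_r-\tau_{r+1}=o(\tau_r^2)$, there is $\eta>0$ such that, for $|x|\le\eta$ and large $r$,
$$\mathcal L_{r+1}(x')\le(1-2\delta\tau_r^2)\mathcal L_r(x).$$

Apply this to $x_r=\bar z_r-y_r$. Write $x_{r+1}=x'+\xi_r+\beta_r$, where $\xi_r=-\sum_ip_i\sum_na(n)M^i_{n+1}$, summed over round $r$. On $\{|x_r|\le\eta\}$, the vector $\xi_r$ is conditionally centered with second moment $O(r^{-2})$. The remainder satisfies
$$|\beta_r|\le L\tau_r\Xi_r+C\tau_r^2/K_r+C\tau_r^3+|y_{r+1}-y_r| .$$
By Lemma 6, its conditional second moment is $O(r^{-3})$. Young's inequality with parameter $\delta\tau_r^2$ now gives, on the same event,
$$\mathbb E[\mathcal L_{r+1}(x_{r+1})\mid\mathcal F_{n_r}]\le(1-\delta\kappa^2/r)\,\mathcal L_r(x_r)+Cr^{-2}.$$

Take $\delta\kappa^2>1$. For large $m$, let $\Omega_{m,r}=\{|x_k|\le\eta\text{ for }m\le k\le r\}$. Induction gives $\mathbb E[\mathcal L_r(x_r)\mathbf 1_{\Omega_{m,r}}]\le C_m/r$. Since $x_r\to0$ almost surely, $\mathbb P(\bigcap_r\Omega_{m,r})\to1$ as $m\to\infty$. Hence $\sqrt r\,|x_r|$ is bounded in probability. Finally, $|y_r|=O(r^{-1/2})$ and $n_r\sim r^2/2$. ∎

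**Proof of (b).** Take $p_1=p_2=1/2$, $V_1=2w\theta-w$ and $V_2=w$. In the coordinate $z=w+\mathrm j\theta$,
$$F_1(z)=2\mathrm jz+1,\qquad F_2(z)=-1,\qquad z^*=0.$$
Agent 1 has no noise. Agent 2 has independent centered Gaussian noise with $\mathbb E|M|^2=1$. The assumptions of (a) hold.

Let $s_r=\sum a(n)^2$ and $\Pi_r=\prod(1-2\mathrm ja(n))$, both taken over round $r$. The mean $m_r$ and variance $v_r$ of $\bar z_r$ satisfy
$$m_{r+1}=\nu_rm_r+\beta_r,\qquad v_{r+1}=|\nu_r|^2v_r+s_r/4,$$
where
$$\nu_r=\frac{1+\Pi_r}2,\qquad\beta_r=\frac12\Big(\tau_r+\frac{\Pi_r-1}{2\mathrm j}\Big).$$
Suppose that $|m_r|^2+v_r\le\varepsilon^2n_r^{-1/2}$ for all large $r$. We derive a contradiction for a small absolute constant $\varepsilon$.

First, $s_r\le4v_{r+1}\to0$. Hence $\Pi_r=e^{-2\mathrm j\tau_r}+o(1)$, and $\beta_r=m_{r+1}-\nu_rm_r\to0$. Since $2\operatorname{Re}\beta_r=\tau_r-\frac12\sin2\tau_r+o(1)$, it follows that $\tau_r\to0$.

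Put $q_r=\tau_r^2-s_r\ge0$. For $k\ge2$, the $k$th elementary symmetric polynomial of the steps in round $r$ is at most $q_r\tau_r^{k-2}/2$, with equality for $k=2$. Therefore
$$\nu_r=1-\mathrm j\tau_r-q_r+O(\tau_rq_r),\qquad\beta_r=\mathrm jq_r/2+O(\tau_rq_r).$$
For large $r$, this implies
$$q_r\le3\operatorname{Im}(m_{r+1}-m_r)+C\tau_r|m_r|,\qquad v_{r+1}\ge(1-4q_r)v_r+s_r/4.\tag{10}$$

Fix a large $k$, put $N=n_k$, and let $l\ge k$ be the last index with $n_l<2N$. Let $t$ and $q$ be the sums of $\tau_r$ and $q_r$ over $k\le r<l$. These rounds contain fewer than $N$ steps. Summing (10) and using Cauchy–Schwarz gives
$$q\le C\varepsilon N^{-1/4}(1+t),\qquad\frac{t^2}N\le\sum_{k\le r<l}s_r\le4\varepsilon^2N^{-1/2}(1+4q).$$
Combining them yields
$$q\le C\varepsilon N^{-1/4}+2C\varepsilon^2(1+2q),$$
where $C$ is absolute. If $\varepsilon$ is a small enough absolute constant and $k$ is large, then $q+q_l\le1/16$.

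By (10), $v_{l+1}\ge\frac34v_k>0$, while $n_{l+1}\ge2n_k$. So $n_r^{1/2}v_r$ grows by a factor of at least $3\sqrt2/4>1$ from $r=k$ to $r=l+1$. Iterating contradicts the assumed bound.

Finally, $\bar z_r$ is Gaussian. For Gaussian vectors, convergence to zero in probability implies convergence to zero in $L^2$. This proves the last claim. ∎

## Appendix C: Proof of Theorem 3

Take $z^*=0$. By (B1), $\ker A_i=\ker A_i^\top$ and $\|e^{-tA_i}\|\le1$ for $t\ge0$. The matrix $\mathbf T_\tau=\sum_ip_ie^{-\tau A_i}$ is therefore the identity on $E$ and preserves $E^\perp$.

**Lemma 7.** For each $\delta>0$ there is $\rho_0<1$ that bounds the spectral radius of $\mathbf T_\tau$ on $E^\perp$ for all $\tau>0$ with $\operatorname{dist}(\tau,\mathcal R)\ge\delta$.

*Proof.* Otherwise there are such lengths $\tau_k$ and unit vectors $x_k$ in the complexification of $E^\perp$ with $\mathbf T_{\tau_k}x_k=\nu_kx_k$ and $|\nu_k|\to1$. Pass to a subsequence along which
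$$x_k\to x,\qquad\nu_k\to\nu,\qquad e^{-\tau_kA_i}\to U_i,\qquad e^{-\tau_k\lambda}\to\nu_\lambda\quad(\lambda\in\Lambda).$$
The numbers $\nu_\lambda$ are distinct, because the $\tau_k$ stay away from $\mathcal R$. We have $\sum_ip_iU_ix=\nu x$, with $|U_ix|\le1=|\nu x|$. Strict convexity of the unit ball gives $U_ix=\nu x$ for every $i$.

Each $U_i$ preserves the generalized eigenspaces of $A_i$. On one with $\operatorname{Re}\lambda>0$, its eigenvalue has modulus at most $e^{-\delta\operatorname{Re}\lambda}<1$. On one with $\operatorname{Re}\lambda=0$, boundedness of $e^{-tA_i}$ excludes nontrivial Jordan blocks, so $U_i$ acts as $\nu_\lambda$.

Hence $A_ix=\lambda x$ for the unique $\lambda\in\Lambda$ with $\nu_\lambda=\nu$, and this $\lambda$ is the same for all $i$. The case $\lambda=0$ contradicts $x\perp E$. The case $\lambda\ne0$ contradicts (A5). ∎

**Proof of Theorem 3.** Fix $\rho_0<\rho_1<\rho<1$. Given $\tau$, choose a norm $|\cdot|_*$ on $E^\perp$ in which $\mathbf T_\tau$ has operator norm less than $\rho_1$.

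Near $0$, the manifold $\mathcal M$ is the graph of a $C^1$ map $h:E\to E^\perp$ with $h(0)=0$ and $Dh(0)=0$. Let $x$ be the orthogonal projection of $z$ onto $E$, and put $e(z)=z-x-h(x)\in E^\perp$. Then $z-e(z)\in\mathcal M$, so
$$\operatorname{dist}(z,\mathcal M)\le|e(z)|,\qquad|F_i(z)|\le C|e(z)|.$$
The $C^1$ map $e\circ T_\tau$ vanishes on $\mathcal M$, and its derivative at $0$ equals $\mathbf T_\tau$ on $E^\perp$. Integrate this derivative along the segment from $z-e(z)$ to $z$. For sufficiently small $\eta>0$, we obtain
$$|e(T_\tau z)|_*\le\rho_1|e(z)|_*\qquad\text{for }|z|\le\eta.\tag{11}$$

Fix a closed ball about $0$ on which the assumptions hold and $e$ is $C^1$. Decrease $\eta$ so that all flows started in $\{|z|\le\eta\}$ stay in this ball up to time $\tau$. Extend the $F_i$ and $e$ from the ball to globally Lipschitz maps, and set the noise to zero after any iterate leaves the ball. These changes will have no effect on the event $\Omega$ defined below.

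Let $N$ be the first $r$ with $|\bar z_r|>\eta$, and let $\varepsilon_r$ be the $L^2$ norm of $|e(\bar z_r)|_*\mathbf 1_{\{r<N\}}$. By (11) and Lemma 6, for $K_*$ large enough,
$$\varepsilon_{r+1}\le\rho_1\varepsilon_r+C\big(\sigma K_r^{-1/2}+\varepsilon_r/K_r\big)\le\rho\,\varepsilon_r+C\sigma K_r^{-1/2}.\tag{12}$$
We may assume $\Delta<\infty$. Then (12) gives $\sum_r\varepsilon_r\le C\Delta$.

Let $X_r$ be the largest distance of any local iterate from $\bar z_r$ during round $r$. For $r<N$ we have $X_r\le C|e(\bar z_r)|+\Xi_r$, so $\mathbb E\sum_{r<N}X_r\le C\Delta$. By Markov's inequality, the event
$$\Omega=\Big\{|\bar z_0|+\sum_{r<N}X_r<\eta\Big\}$$
has probability at least $1-C\Delta$.

On $\Omega$, no iterate leaves the ball of radius $\eta$. Hence $N=\infty$, and the iterates converge because $\sum_rX_r<\infty$. Since $\sum_r\varepsilon_r<\infty$, we have $e(\bar z_r)\to0$ almost surely on $\Omega$, so the limit lies in $\mathcal M$. Iterating (12) gives (2). ∎
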